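\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathbf i}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}

\title[Quantum neural networks for semilinear heat equations]{Dimension-free Jackson rates of quantum neural networks\\ for semilinear heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

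\begin{abstract}
The approximation rates of quantum neural networks (QNNs) on smoothness classes suffer from the curse of dimensionality. We show that for periodic solutions of semilinear heat equations the rate is instead that of Jackson's inequality for the nonlinearity. We treat nonlinearities that are even functions of a fixed number of Euclidean norms of affine expressions in $(u,\nabla u)$, on any fixed time interval on which these expressions obey a fixed bound. This includes reaction--diffusion and viscous Hamilton--Jacobi equations. If the nonlinearity has H\"older smoothness $s>1$ and the data are encoded by a QNN with bounded normalization, then the solution is approximated uniformly within $\e$ by a QNN that calls the data $O(\e^{-1/s})$ times. The constant and the normalization of the output do not depend on the dimension $d$. The size of the network is polynomial in $d$, in $1/\e$ and in the size of the data, and it is polylogarithmic in $1/\e$ for analytic nonlinearities. The number of calls is optimal among black-box constructions, whereas a bounded classical estimator with bias $\e$ can require $\Omega(\e^{-2/s}/\log(1/\e))$ evaluations. We also compute point values of the solution, measurements included, with the optimal number $O(1/\e)$ of calls.
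\end{abstract}

\maketitle

\section{Introduction}

A quantum neural network (QNN) is a circuit in which rotations by the coordinates of an input $x\in\R^d$ alternate with trainable gates \cite{PS20}. Its output is a trigonometric polynomial in $x$ \cite{SSM}, and such networks are universal approximators, even on a single qubit \cite{Yu22,PS24}.

The quantitative theory asks how large the network has to be. Gonon and Jacquier \cite{GJ} obtain error $\e$ with $O(\e^{-2})$ parameters under integrability conditions on the Fourier transform. Rates for H\"older functions are proved in \cite{Yu24}, and query-optimal circuits for multivariate polynomials in \cite{Jing}. Neufeld, Schmocker and Tran \cite{NST} apply Jackson's inequality to periodic functions. In one variable, smoothness $s$ gives them $O(\e^{-1/s})$ parameters. In $d$ variables they need $O(\e^{-(d+1)/s})$ parameters, and their multivariate test case is the heat equation with $d=2$. On a whole smoothness class an exponent of at least $d/s$ is unavoidable; see, e.g., \cite[Section~10.30.2]{Senge}.

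Solutions of parabolic equations have much more structure than smoothness. For semilinear heat equations, multilevel Picard methods have cost $d^{O(1)}\e^{-2-\xi}$ for every $\xi>0$ \cite{HJKNW,HJK}, and they lead to classical networks of polynomial size \cite{HJKN,NN,MS}. This raises the question of what rate QNNs achieve for such solutions when $d$ is large.

In this paper we show that the one-dimensional rate of \cite{NST} survives in every dimension, with $s$ the smoothness of the \emph{nonlinearity}. Typical examples are
\[
 \partial_tu=\Delta u+h(u),\quad h\in C^s,\qquad\text{and}\qquad
 \partial_tu=\Delta u-\|\nabla u\|^s,
\]
where $s>1$, the time horizon is arbitrary but fixed, and $u$ (in the second case also $\nabla u$) is bounded independently of $d$. Given a QNN that encodes the data with bounded normalization, we build a QNN for the solution from $O(\e^{-1/s})$ copies of it. There is no logarithmic loss, and the constant does not depend on $d$. More generally, regular rates of trigonometric approximation of the nonlinearity, from $n^{-s}$ with $s>1$ up to exponential rates, pass to the solution. For the Allen--Cahn equation with an initial datum $|g|\le1$ given by a QNN of size $G$, the resulting network has size $(G+d)\operatorname{polylog}(Gd/\e)$. We also prove that $\e^{-1/s}$ is optimal for black-box constructions, and that classical sampling needs essentially the square of this number.

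The difficulty is that the nonlinearity acts repeatedly. Substituting a Jackson polynomial of degree $n$ into $J$ Picard iterations gives a circuit with about $n^J$ calls, and $J$ must tend to infinity. We split the polynomial into dyadic pieces and run them in superposition. A piece of degree $D$ makes $O(D)$ recursive calls but has weight $O(D^{-1-\gamma})$ for some $\gamma>0$. The program therefore resembles a branching process with finite mean offspring. We prove that the generating function of its running time stays bounded in a disc slightly larger than the unit disc. This allows us to cut the whole recursion after $O(n)$ steps without destroying the interference between its branches. The gradient costs no additional calls, because its $d$ components are coefficients of a single quantum state in an orthonormal system.

Several tools come from earlier work. Running branches of unequal cost in superposition is the purpose of the transducers of Belovs, Jeffery and Yolcu \cite{BJY}. Their generating functions, the use of delays, and the compilation through analytic continuation and a clock register are developed by Low \cite{Low}. Section~\ref{sec:timed} is a self-contained variant of this framework. We also use linear combinations of unitaries \cite{CW}, Alase's circuit for trigonometric polynomials \cite{Alase}, and the Taylor series method of \cite{BCCKS}. Branching representations of semilinear equations go back to McKean \cite{McKean}, and our choice of an exponential moment imitates the Fuk--Nagaev inequality \cite{FN}. The new ingredients are the recursive circuit of Section~\ref{sec:rec} and its growth estimate, Proposition~\ref{prop:growth}, which is uniform in the dimension and in the depth of the recursion.

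\subsection{Notation}

We write $\ii$ for the imaginary unit, and $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Functions of $x\in\R^d$ are $2\pi$-periodic in every coordinate. For $s=k+\theta$ with $k\in\mathbb N_0$ and $0<\theta\le1$, the class $C^s$ consists of the functions whose derivatives of order $k$ are locally $\theta$-H\"older. A function is Gevrey of order $\sigma$ if, on each compact set, its derivatives of order $k$ are bounded by $C^{k+1}(k!)^\sigma$. Analytic functions are Gevrey of every order $\sigma>1$. For a function $f$ with a fixed period in each variable, $E_n(f)$ is its uniform distance to the trigonometric polynomials of that period and of degree at most $n$ in each variable. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $d$, on the accuracy or on the size of the data.

\subsection{Outline}

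Section~\ref{sec:qnn} fixes the circuit model. Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} applies them to concrete equations. The approximation rates are proved in Section~\ref{sec:proof}, the evaluation algorithm in Section~\ref{sec:eval}, and the lower bounds in Section~\ref{sec:lower}.

\section{Quantum neural networks and encoded data}\label{sec:qnn}

\subsection{Networks}

A \emph{QNN} is a circuit $\cQ(x)$ made of one- and two-qubit gates that do not depend on $x$, and of uploads $R_Z(x_j)=\operatorname{diag}(e^{-\ii x_j/2},e^{\ii x_j/2})$. As in \cite{NST}, each coordinate is uploaded an even number of times, and the \emph{output} is the amplitude $\bra0\cQ(x)\ket0$. The \emph{size} is the total number of gates, uploads and qubits. It bounds the number of real parameters up to a constant factor, even if repeated parameters are counted separately. The \emph{block} of a circuit is the operator obtained by preparing its ancillas in $\ket0$ and projecting them onto $\ket0$ at the end.

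Since $XR_Z(x_j)X=R_Z(-x_j)$, the inverse of a QNN of size $G$ is a QNN of size $O(G)$. The same holds for its controlled version. Indeed, after inserting swaps we may assume that all uploads act on one qubit. Control all other gates and, when the control is $0$, conjugate every second upload of each coordinate by $X$, so that the uploads cancel. Finally, let $M\ge2$ be a power of two and let a register hold $y\in\frac{2\pi}M\{0,\dots,M-1\}^d$. Since $R_Z(x_j+y_j)=R_Z(x_j)R_Z(y_j)$, the shifted circuit $\sum_y\ket y\bra y\otimes\cQ(x+y)$ is a QNN of size $O((G+d)\log M)$.

\subsection{Encodings and calls}

A QNN $\cG$ \emph{encodes} $v:\R^d\to\R^k$ with \emph{scale} $R$ and \emph{error} $\delta$ if the numbers
\[
 \tilde v_i(x):=R\bra{i,0}\cG(x)\ket{0,0},\qquad 0\le i<k,
\]
are real and $\|\tilde v(x)-v(x)\|\le\delta$ for all $x$. Here the first register holds an index and the second holds ancillas. A \emph{call} is one use of $\cG$ or of its inverse, possibly controlled and shifted. Scalar networks can be turned into encodings at polynomial cost.

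\begin{lemma}\label{lem:enc}
A partial derivative of the output of a QNN of size $G$ is half the sum of at most $G$ outputs of QNNs of size at most $G+1$.

Moreover, let $v:\R^d\to\R^k$ satisfy $\|v\|\le R$. Suppose that each component is a linear combination of at most $G$ outputs of QNNs of size at most $G$, with coefficients of modulus at most $G$. Then $v$ is $(2Gk)^C$-Lipschitz, and for each $\delta\in(0,1)$ it has an encoding with scale $2R$, error $\delta$ and size at most $(2Gk)^C\log(2/\delta)$, where $C$ depends only on $R$.
\end{lemma}

\begin{proof}
The first assertion follows from the product rule and $R_Z'(x_j)=\frac12R_Z(\pi)R_Z(x_j)$. It implies the Lipschitz bound. A linear combination of unitaries \cite{CW} gives an exact encoding of $v$ whose size and scale $R'>2R$ are at most $(2Gk)^C$. Uniform singular value amplification \cite[Theorem~30]{GSLW} multiplies all singular values at most $1/(2a)$ of a block by $a>1$, up to relative error $\delta'$. It preserves the singular vectors and uses the circuit $O(a\log(2a/\delta'))$ times. Apply it to the rank-one block $\ket{v(x)}\bra0/R'$, with $a=R'/(2R)$ and $\delta'=\delta/(4+R)$.
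\end{proof}

\section{Main results}\label{sec:main}

Fix $m\in\mathbb N$, numbers $T,R>0$, and a function $f:\R^m\to\R$ that is even in each variable. For $d\in\mathbb N$, let $A_1,\dots,A_m\in\R^{(d+1)\times(d+1)}$ have norm at most one. Let $g:\R^d\to\R$ be continuously differentiable, and let $b_1,\dots,b_m:\R^d\to\R^{d+1}$ be continuous. On $[0,T]\times\R^d$ we consider
\begin{equation}\label{eq:pde}
 \partial_tu=\Delta u+f(\|Y_1\|,\dots,\|Y_m\|),\qquad
 Y_i:=A_i(u,\nabla u)+b_i,\qquad u(0,\cdot)=g.
\end{equation}
Solutions are mild solutions: $u$ and $\nabla u$ are continuous and periodic, and Duhamel's formula holds. Let $A_0$ be the projection onto the first coordinate and let $b_0=0$, so that $Y_0=(u,0,\dots,0)$. The \emph{data vector} of \eqref{eq:pde} is
\[
 v:=(a_0,\dots,a_m,b_0,\dots,b_m),\qquad a_i:=A_i(g,\nabla g).
\]

\subsection{Approximation rates}

We call $\rho$ an \emph{admissible rate} if $\rho(n)=n^{-1}e^{-\varphi(n)}$, where $\varphi:[1,\infty)\to(0,\infty)$ is nondecreasing, $\varphi(n)/n$ is nonincreasing, and $\varphi(n)\ge\gamma\log n$ for some $\gamma>0$. Examples are given by $\varphi(n)=(s-1)(1+\log n)$ with $s>1$, and by $\varphi(n)=cn^{1/\sigma}$ with $\sigma\ge1$. The first theorem transfers every admissible rate from $f$ to the solution.

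\begin{theorem}\label{thm:main}
Let $f$ have a common period in all variables, and suppose that $E_n(f)\le C_0\rho(n)$ for all $n\ge1$, with $\rho$ admissible. There are $c_*,C>0$, depending only on $f,C_0,\rho,T,R$, with the following property.

Let $d\in\mathbb N$, let $v$ be $\Gamma$-Lipschitz with $\Gamma\ge1$, and let a QNN $\cG$ of size $G$ encode $v$ with scale $R$ and error $\delta\le1$. Then \eqref{eq:pde} has a unique solution, and for every power of two $n$ there is a QNN $\cQ$ with at most $Cn$ calls to $\cG$ such that
\begin{equation}\label{eq:main}
 \sup_{x\in\R^d}\big|u(T,x)-c_*\bra0\cQ(x)\ket0\big|\le C\big(\rho(n)+\delta\big).
\end{equation}
With $\ell:=2+\log(Gd\Gamma/\rho(n))$, it has at most $(G+d)\ell^C$ qubits and size at most
\begin{equation}\label{eq:size}
 \big(n(G+d^2)+n^m\big)\ell^C .
\end{equation}
Its gates outside the calls do not depend on $x$. They depend on $v$ and $\cG$ only through $\Gamma$ and the number of qubits of $\cG$.
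\end{theorem}

Periodicity of $f$ can be replaced by a bound on the solution.

\begin{theorem}\label{thm:smooth}
Suppose that \eqref{eq:pde} has a solution with $\|Y_i\|\le R$ on $[0,T]\times\R^d$ for $1\le i\le m$. For $\e\in(0,1/2)$ put
\[
 n_\e:=\begin{cases}\e^{-1/s}&\text{if $f\in C^s$, $s>1$},\\
 \log^\sigma(2/\e)&\text{if $f$ is Gevrey of order $\sigma>1$}.\end{cases}
\]
In either case there are $c,c_*,C>0$, depending only on $f,T,R$ and on $s$ or $\sigma$, such that the following holds.
\begin{enumerate}
\item If $v$ is Lipschitz and is encoded with scale $R$ and error at most $c\e$, then there is a QNN $\cQ$ with at most $Cn_\e$ calls such that $\sup_x|u(T,x)-c_*\bra0\cQ(x)\ket0|\le\e$.
\item Suppose that $\|v\|\le R$, and that $g$ and each component of each $b_i$ is the output of a QNN of size at most $G$, multiplied by a number of modulus at most $G$. Then the same accuracy is attained by a QNN of size at most $(2Gd\log(2/\e))^C\,n_\e^m$.
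\end{enumerate}
\end{theorem}

\begin{remark}[\textbf{Complexity analysis}]\label{rem:cost}
The term $d^2$ in \eqref{eq:size} only pays for the matrices $A_i$, and it can be replaced by $d$ if they are diagonal. The term $n^m$ pays for tables of values of polynomials approximating $f$. If $f$ is a sum of functions of one variable, it can be replaced by $n$, and $n_\e^m$ by $n_\e$. Both points are verified in Section~\ref{sec:final}. No smallness of $T$ or $f$ is assumed, but the constants may grow quickly with $T$. The endpoint $s=1$ is not covered.
\end{remark}

\subsection{Evaluation of the solution}

The output of a QNN is an amplitude, and reading it has a cost. Amplitude estimation applied to Theorem~\ref{thm:smooth} would use $O(\e^{-1-1/s})$ calls. The next result removes the second factor.

\begin{theorem}\label{thm:eval}
Under the assumptions of Theorem~\ref{thm:main} with $\delta\le c\e$, or of Theorem~\ref{thm:smooth}(i), there is for every $\e\in(0,1/2)$ a quantum algorithm that, for any input $x$, returns $u(T,x)$ within $\e$ with probability at least $2/3$. It makes at most $C/\e$ calls in total. The constants $c,C>0$ have the same dependence as in those theorems.
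\end{theorem}

\subsection{Lower bounds}

The numbers of calls above cannot be improved, already for the equation
\begin{equation}\label{eq:hard}
 \partial_tu=\partial_x^2u-\max(u,0)^s,\qquad u(0,\cdot)=g,\qquad |g|\le1,\qquad d=1 .
\end{equation}
Section~\ref{sec:rd} brings it into the form \eqref{eq:pde} and turns a QNN with output $g$ into an encoding of its data.

\begin{theorem}\label{thm:lower}
Let $s>1$ and $T,c_*>0$. There is $c>0$ such that the following holds for \eqref{eq:hard} and all sufficiently small $\e$.
\begin{enumerate}
\item Consider a circuit with $N$ calls whose other gates do not depend on the data. If a fixed multiple of its output is within $\e$ of $u(T,0)$ for every constant $g$ given by a real one-qubit rotation, then $N\ge c\e^{-1/s}$.
\item Consider a randomized classical algorithm with at most $N$ evaluations of $g$ and with values in $[-c_*,c_*]$. If its expectation is within $\e$ of $u(T,0)$ for all smooth $g$ with $|g|\le1$, then $N\ge c\e^{-2/s}/\log(1/\e)$.
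\item Returning $u(T,0)$ within $\e$ with probability $2/3$ requires at least $c/\e$ quantum calls for the data in (i), and at least $c/\e^2$ classical evaluations for the data in (ii).
\end{enumerate}
\end{theorem}

The real part of a QNN output is the mean of a $\pm1$-valued Hadamard test, so (ii) concerns the classical counterpart of Theorem~\ref{thm:smooth}(i). All three statements are about black-box access. They do not bound the size of a network designed for one known $g$.

\begin{remark}[\textbf{Comparison with previous works}]
The multivariate networks of \cite{NST} have $O(\e^{-(d+1)/s})$ parameters for a target of smoothness $s$, and their output is multiplied by a factor of order $\e^{-d/s}$. In Theorem~\ref{thm:smooth} neither the exponent nor the factor depends on $d$. The price is that the target must solve \eqref{eq:pde}.

The classical results \cite{HJKNW,HJK,HJKN,NN,MS} allow Lipschitz nonlinearities and rest on Monte Carlo sampling. For instance, \cite{MS} obtains networks of size $O(d^{4+\xi}\e^{-3-\xi})$ for ridge-sum data. A recent tractability result for gradient-dependent equations is \cite{Tract}. Schaeffer \cite{Sch} obtains dimension-independent exponents for the number of tied weights of operator networks acting on a spatial grid, whereas \eqref{eq:size} counts every gate that is executed.

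On the quantum side, quadratic speedups are known for means \cite{Mon} and for nested estimators arising from stochastic equations \cite{Li}, and variational solvers have been tested on semilinear equations \cite{ST}. Carleman linearization \cite{Liu} treats polynomial reaction terms under a dissipativity condition, with a quantum state as output. We know of no earlier construction for \eqref{eq:pde} that attains $O(\e^{-1/s})$ calls for representation, or exactly $O(1/\e)$ calls for evaluation, on arbitrary horizons.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Reaction--diffusion equations}\label{sec:rd}

Let $\partial_tu=\Delta u+h(u)$ with $|u|\le R_0$, where $R_0\ge1$, and let $g$ be the output of a QNN of size $G$. Take $m=1$, $A_1=A_0$ and $b_1=(2R_0,0,\dots,0)$. Then $\|Y_1\|=u+2R_0\ge R_0$. We may thus take $f(z)=h(|z|-2R_0)$, multiplied by an even cutoff that vanishes near $0$ and equals one for $|z|\ge R_0$. The cutoff can be chosen Gevrey of any given order $\sigma>1$.

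The only nonzero components of $v$ are $g$, $g$ and $2R_0$. A superposition of these three indices and one controlled use of the network for $g$ encode $v$ exactly, with constant scale and size $O(G+\log d)$. By \eqref{eq:size} and Remark~\ref{rem:cost}, applied after the cutoff used for Theorem~\ref{thm:smooth}, the solution has a QNN of accuracy $\e$ and size
\[
 (G+d)\,\e^{-1/s}\operatorname{polylog}(Gd/\e)\qquad\text{if }h\in C^s,\ s>1.
\]
If $h$ is analytic, the factor $\e^{-1/s}$ disappears. This covers the Allen--Cahn equation $h(u)=u-u^3$, for which $R_0=1$ by the maximum principle.

\subsection{Viscous Hamilton--Jacobi equations}

For $\partial_tu=\Delta u\pm\|\nabla u\|^s$ with $s>1$, take $m=1$, $b_1=0$, $f(z)=\pm|z|^s$, and let $A_1$ be the projection onto the last $d$ coordinates. Comparison of $u$ with its translates gives $\|\nabla u\|\le\sup\|\nabla g\|$. Hence Theorem~\ref{thm:smooth} applies whenever $|g|$ and $\|\nabla g\|$ are bounded independently of $d$.

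A bounded running cost and a drift $\mu(x)$ of bounded Euclidean norm can be added, as long as the gradient of the solution remains bounded. The cost is represented with $A_i=0$ and an offset as in Section~\ref{sec:rd}. The drift is represented through $4\mu\cdot\nabla u=\|\nabla u+\mu\|^2-\|\nabla u-\mu\|^2$. The resulting $f$ is a sum of functions of one variable.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:smooth}}\label{sec:proof}

We first replace the equation by a discrete Picard iteration. We then introduce circuits with a variable running time, implement the iteration by such a circuit, and estimate the generating function of its running time. Until the proof of Theorem~\ref{thm:smooth}, the assumptions are those of Theorem~\ref{thm:main}, and we write $\rho:=\rho(n)$.

\subsection{Dyadic decomposition and Picard iteration}

For each power of two $D$, let $f_D$ be a best approximation of $f$ of degree $D$. By averaging, we take it real and even in each variable. Since $\varphi(D/2)\ge\varphi(D)/2$, we have $\|f_D-f_{D/2}\|_\infty\le4C_0D^{-1}e^{-\varphi(D)/2}$. By Bernstein's inequality and $\varphi(D)\ge\gamma\log D$, the gradients of these differences are summable. Thus $f$ is Lipschitz, and \eqref{eq:pde} has a unique solution by the contraction principle.

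Let $D$ be a random element of $\{1,2,4,\dots,n\}$ with probabilities proportional to $D^{-1}e^{-\varphi(D)/2}$. The telescoping sum for $f_n$ gives
\begin{equation}\label{eq:dyadic}
 f_n=\Lambda_0\,\E[P_D],\qquad \|P_D\|_\infty\le1,\qquad \E\big[De^{\varphi(D)/4}\big]\le C,
\end{equation}
where $P_D$ is real, even in each variable and of degree at most $D$. The constants $\Lambda_0$ and $C$ do not depend on $n$.

For $Y=(Y_0,\dots,Y_m)$ write $|Y|:=\max_i\|Y_i\|$ and $f[Y]:=f(\|Y_1\|,\dots,\|Y_m\|)$. Choose $\Lambda\ge1$ such that $|f[Y]-f[Y']|\le\Lambda|Y-Y'|$. Let $Z$ be a standard Gaussian vector in $\R^d$, and let $r$ be independent of $Z$ and uniform on $[0,1]$. Put
\[
 W_r:=\operatorname{diag}(2Tr,\sqrt{2T},\dots,\sqrt{2T}),\qquad c_T:=\max(2T,\sqrt{2T}).
\]
Substitute $Tr^2$ for the time lag in Duhamel's formula, and use Gaussian integration by parts for the gradient. With $\psi=f[Y]$, this yields
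\begin{equation}\label{eq:duhamel}
\begin{aligned}
 Y_i(t,x)={}&b_i(x)+\E\,a_i(x+\sqrt{2t}\,Z)\\
 &+A_i\E\big[\one_{\{Tr^2\le t\}}W_r(1,Z)\,\psi(t-Tr^2,x+\sqrt{2T}\,rZ)\big].
\end{aligned}
\end{equation}
The components of $(1,Z)$ are orthonormal in $L^2$. Bessel's inequality therefore gives $\|\E[(1,Z)\chi(Z)]\|\le\sup|\chi|$ for every bounded $\chi$, with no dependence on $d$.

Define $(\cI z)(t):=\E[\one_{\{Tr^2\le t\}}z(t-Tr^2)]$ and $e_\kappa(t):=\exp(\kappa^2t/T)$ for $\kappa>0$. Then
\begin{equation}\label{eq:weight}
 \cI e_\kappa\le e_\kappa\int_0^\infty e^{-\kappa^2r^2}\,dr\le\kappa^{-1}e_\kappa .
\end{equation}
By monotonicity, this also holds when $r$ is uniform on $\{1/M,2/M,\dots,1\}$. In both cases $c_T\Lambda\cI$ has norm at most $1/2$ for the norm $\sup_t|z(t)|/e_\kappa(t)$ with $\kappa=2c_T\Lambda$.

We need a finite version of the Gaussian.

\begin{lemma}\label{lem:gauss}
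Let $M\ge2$. There are $B=O(\log M)$, a uniform random string $\omega\in\{0,1\}^B$ coupled with a standard normal variable $Z$, and a real function $\zeta(\omega)$ such that
\[
 \E\zeta=0,\qquad\E\zeta^2=1,\qquad\E|\zeta-Z|^2\le M^{-2}.
\]
Circuits of size $\operatorname{polylog}M$ compute $\zeta$ within $1/M$ and implement a unitary $F$ with
\[
 F\ket0=2^{-B/2}\sum_\omega\ket\omega,\qquad F\ket1=2^{-B/2}\sum_\omega\zeta(\omega)\ket\omega .
\]
\end{lemma}

\begin{proof}
Let $\omega$ consist of the sign of $Z$ and the index $\omega'$ of the quantile cell of $|Z|$, among $2^{B-1}$ cells of equal probability. The medians of the cells are at most $\sqrt{2B}$. They approximate $|Z|$ in $L^2$ within $C2^{-cB}$, and they can be computed to $O(B)$ digits by bisection with $\operatorname{poly}(B)$ gates. Compute a dyadic angle $\vartheta(\omega')$ such that $\sqrt{2B}\sin\vartheta$ is within $2^{-B}$ of the median. Let $\zeta$ be $\operatorname{sign}(Z)\sin\vartheta$, normalized in $L^2$. The three moment conditions hold for $B=\lceil C\log M\rceil$.

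Rotating an ancilla by $\vartheta$ prepares the state proportional to $\sum\sin\vartheta(\omega')\ket{\omega'}$ with a known success amplitude of order $B^{-1/2}$. Exact amplitude amplification \cite{BHMT} prepares it with certainty in $O(\sqrt B)$ rounds. The circuit $F$ prepares this state if the sign qubit is $1$, and the uniform state if it is $0$. It then applies a Hadamard gate to the sign qubit.
\end{proof}

Let $M$ be the smallest power of two with $M\ge(\Gamma d/\rho)^2$. Apply the lemma independently to each coordinate of $Z$, and now write $\omega$ and $\zeta\in\R^d$ for the resulting tuples. For $t\in\frac T{M^2}\{0,\dots,M^2\}$, let $y_t(\omega)\in\frac{2\pi}M\mathbb Z^d$ be within $C/M$ of $\sqrt{2t}\,\zeta$ in each coordinate. It can be computed with $d\ell^C$ gates. From now on, $t$ belongs to this grid and $r$ is uniform on $\{1/M,\dots,1\}$. With $\tilde a_i,\tilde b_i$ the encoded data, set
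\begin{equation}\label{eq:discrete}
\begin{aligned}
 (\mathcal S\psi)_i(t,x):={}&\tilde b_i(x)+\E\,\tilde a_i(x+y_t)\\
 &+A_i\E\big[\one_{\{Tr^2\le t\}}W_r(1,\zeta)\,\psi(t-Tr^2,x+y_{Tr^2})\big].
\end{aligned}
\end{equation}
Define $Y^0:=\mathcal S0$ and $Y^j:=\mathcal S f_n[Y^{j-1}]$, and let $J:=\lceil\log_2(1/\rho)\rceil$.

\begin{proposition}\label{prop:picard}
For all grid times $t$ and all $x$, we have $|Y^J(t,x)-Y(t,x)|\le C(\rho+\delta)$.
\end{proposition}

\begin{proof}
By Bessel's inequality and \eqref{eq:weight}, the solution of \eqref{eq:duhamel} depends Lipschitz continuously on the functions $a_i,b_i$ in the supremum norm, with a constant $C$. Translating the data shows that $Y$ is $C\Gamma$-Lipschitz in $x$. The function $Y(\tau+\cdot,\cdot)$ solves \eqref{eq:duhamel} with $Y_i(\tau,\cdot)-b_i$ in place of $a_i$. Hence, for all real times,
\[
 |Y(t+\tau,x)-Y(t,x)|\le C\sup_{x'}|Y(\tau,x')-Y(0,x')|\le C\Gamma\sqrt{d\tau},
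\]
where the last step follows from \eqref{eq:duhamel}.

Compare \eqref{eq:duhamel} with \eqref{eq:discrete} for $\psi=f[Y]$, coupling the continuous variable $r$ with its upward rounding. The indicators differ with probability at most $1/M$. When both equal one, the values of $\psi$ differ by at most $C\Gamma\sqrt{d/M}$ in $L^2$. The vector weights have $L^2$ norm at most $C\sqrt d$, and they differ by at most $C\sqrt d/M$ in $L^2$. The Cauchy--Schwarz inequality gives
\[
 |Y-\mathcal Sf[Y]|\le2\delta+C\Gamma dM^{-1/2}\le C(\rho+\delta).
\]
Put $z_j(t):=\sup_x|Y^j(t,x)-Y(t,x)|$. The components of $(1,\zeta)$ are also orthonormal, and $\|f_n-f\|_\infty\le C_0\rho$. Therefore $z_0\le C$ and $z_j\le C(\rho+\delta)+c_T\Lambda\,\cI z_{j-1}$. By \eqref{eq:weight}, $z_J\le C(\rho+\delta+2^{-J})$.
\end{proof}

\subsection{Timed circuits}\label{sec:timed}

A \emph{timed circuit} acts on a main register and a state register. It is \emph{idle} when the state register is $\ket0$, and $\Pi$ denotes the projection onto the orthogonal complement of the idle subspace. It consists of contractions $M_1,M_2,\dots$, called \emph{ticks}, whose first-return operators
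\[
 S_k:=\bra0M_{\tau+k}\,\Pi\,M_{\tau+k-1}\cdots\Pi\,M_{\tau+1}\ket0,\qquad k\ge1,
\]
do not depend on $\tau\ge0$ and vanish for large $k$. They act on the main register. The \emph{symbol} of the timed circuit is the polynomial $S(w):=\sum_kS_kw^k$.

We require each tick to have the form $M_\tau'\mathcal OM_\tau''$. Here $\mathcal O$ is one fixed stage on fixed scratch registers, which applies $\cG(x+y)$, its inverse, or the identity, according to a request register. The factors $M_\tau',M_\tau''$ do not depend on $x$. They are products of \emph{operations}: one- and two-qubit gates or one-qubit projections $\ket0\bra0$, possibly with additional control qubits. The timed circuit has \emph{cost} $\mathsf c$ if, for every $\tau$, its first $\tau$ ticks contain at most $\mathsf c\tau$ operations. Scratch qubits used for Boolean computations are always restored to zero.

\begin{lemma}\label{lem:compose}
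Timed circuits can be built by the following rules.
\begin{enumerate}
\item A product $U$ of operations, or a single call, is a timed circuit with symbol $wU$. If $D$ is a power of two and $U$ consists of $z$ operations, there is also one with symbol $w^DU$ and cost $z/D+O(\log(2D))$.
\item Let timed circuits with symbols $S^1,\dots,S^p$ share a main register. Suppose that this register contains a label $\lambda$ and a counter $k$, in which all their ticks are block diagonal. Let $L(\lambda)\ge1$ and $\iota(\lambda,k)\in\{1,\dots,p\}$ be given. Then there is a timed circuit, with the counter in its state register, whose symbol is
\[
 \bigoplus_\lambda S^{\iota(\lambda,L(\lambda)-1)}_{\lambda,L(\lambda)-1}(w)\cdots S^{\iota(\lambda,0)}_{\lambda,0}(w).
\]
Its cost is the sum of the $p$ costs, plus the cost of computing and erasing $\iota$ in unary, testing the old state registers for zero, and incrementing $k$ modulo $L(\lambda)$. Each old operation receives one more control.
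\item If the last instruction in (ii) always projects a work register onto $\ket0$, then this register can be moved to the state register. The symbol becomes $\bra0S(w)\ket0$.
\end{enumerate}
All symbols obtained by these rules are contractions for $|w|=1$.
\end{lemma}

\begin{proof}
(i) For the first claim, use an empty state register. For the second, use a counter modulo $D$ that is incremented at every tick, and apply $U$ at the ticks divisible by $D$. For every starting time, the first return takes $D$ ticks, and exactly one of them applies $U$.

(ii) At each tick, apply the tick of the circuit selected by $\iota(\lambda,k)$. Then increment $k$ modulo $L(\lambda)$ if all old state registers are zero. Split the evolution at the successive times at which this happens. Between two such times $k$ is constant, and the evolution is a first-return operator of the selected circuit, which does not depend on the starting time. The new circuit is first idle at the $L(\lambda)$-th return. Its first-return operators are thus convolutions of the old ones, and the symbols multiply. Only one stage $\mathcal O$ is needed per tick, because
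\[
 \sum_\iota\ket\iota\bra\iota\otimes M'_\iota\mathcal OM''_\iota
 =\Big(\sum_\iota\ket\iota\bra\iota\otimes M'_\iota\Big)\,\mathcal O\,\Big(\sum_\iota\ket\iota\bra\iota\otimes M''_\iota\Big).
\]

(iii) Whenever the old state register returns to zero, the work register is zero too. The return times for the old and the enlarged state register therefore coincide.

The last assertion follows by induction over the rules.
\end{proof}

The point of (ii) is that a subroutine enters the cost once, however often it is used. The next lemma turns a timed circuit into an ordinary QNN. It realizes a de la Vall\'ee Poussin mean of the symbol, in the manner of the Toeplitz construction in \cite{Low}.

\begin{lemma}\label{lem:unroll}
Consider a timed circuit on $Q$ qubits, with cost $\mathsf c\ge1$ and at most $H$ controls per operation. Suppose that $\|S(w)\|\le K$ for $|w|=e^\eta$, where $\eta>0$. For every power of two $N$ there is a QNN $\cQ$ with
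\[
 \big|\sqrt2\bra0\cQ\ket0-\bra0S(1)\ket0\big|\le K\eta^{-1}e^{-\eta N}.
\]
It makes at most $4N$ calls, has at most $N(\mathsf c+Q)(2+H+\log(\mathsf cN))^C$ other gates, and uses $O(Q+\log(2\mathsf cN))$ qubits.
\end{lemma}

\begin{proof}
Add a clock register with values $*,1,\dots,2N$, prepared uniformly on $\{1,\dots,2N\}$. At step $\tau=1,\dots,2N$, first exchange the clock values $*$ and $\tau$ if the timed circuit is idle. Then apply $M_\tau$ if the clock is $*$. A component with initial clock value $\tau$ enters just before tick $\tau$. If it first returns after $k$ ticks and $\tau+k\le2N$, it receives the clock value $\tau+k$ and is not touched again.

At the end, project the clock onto the uniform state on $\{N+1,\dots,2N\}$. For $1\le k\le2N$, there are $\min(N,2N-k)$ pairs of an initial and a final value with difference $k$. The resulting amplitude is therefore
\[
 \frac1{\sqrt2}\sum_{k=1}^{2N}\min\Big(1,2-\frac kN\Big)\bra0S_k\ket0 .
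\]
Cauchy's estimate gives $\|S_k\|\le Ke^{-\eta k}$, and summing over $k>N$ proves the error bound.

To make the circuit unitary, replace each projection by an increment of a failure counter when the projection fails, as in \cite{LW}. Choose the counter large enough to exclude overflow. Its final value is zero precisely on the component on which no projection failed. Finally, decompose the controlled operations into two-qubit gates. Each exchange of clock values takes $O(Q+\log(2N))$ gates, and each stage $\mathcal O$ takes two calls.
\end{proof}

\subsection{The recursive circuit}\label{sec:rec}

We use the following multivariate form of the circuit in \cite{Alase}. Its advantage here is that all information about the polynomial sits in one instruction, which Lemma~\ref{lem:compose}(i) allows us to execute rarely.

\begin{lemma}\label{lem:table}
Let $P$ be a $2\pi$-periodic trigonometric polynomial in $m$ variables with $|P|\le1$. Let its degree in each variable be at most a power of two $D$. Let $H_1,\dots,H_m$ be Hermitian operators on distinct registers. Then $2^{-m}P(H_1,\dots,H_m)$ is the block of a circuit consisting of $O(\log(2D))$ one-qubit gates, at most $8mD$ factors $e^{\pm\ii H_i}$ controlled by integer comparisons, and one \emph{table} circuit of size $O(D^m\log^2(2D))$ that depends only on $P$.
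\end{lemma}

\begin{proof}
Take $m$ counters $k_i$ modulo $4D$, each uniform on $\{D,\dots,2D-1\}$, and apply $\prod_ie^{-\ii k_iH_i}$. Next apply the block $\ket k\mapsto\sum_l\widehat P(l)\ket{k+l}$. The quantum Fourier transform diagonalizes this operator, and its eigenvalues are $(4D)^m$ values of $P$. It is thus the block of two Fourier transforms and one controlled ancilla rotation for each value. This is the table. Now apply $\prod_ie^{\ii k_iH_i}$ with the new counter values, and project each counter onto the uniform state on all $4D$ values. No counter wraps around, so the result is $2^{-m}\sum_l\widehat P(l)\prod_ie^{\ii l_iH_i}$. Each power $e^{\pm\ii k_iH_i}$ is a product of $4D$ factors, of which the $a$-th is applied when $a\le k_i$.
\end{proof}

A \emph{system register} consists of a side qubit and an index register containing $\mathbb C^{d+1}$. Let $\varrho$ be the period of $f$. Fix a power of two $q$ such that
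\[
 \alpha:=\frac{q\varrho}{2\pi}\ge12\max(R,2^mc_T\Lambda_0),
\]
and define on a system register
\[
 H_i^j(t,x):=\alpha^{-1}\big(\ket{1,Y_i^j(t,x)}\bra{0,0}+\ket{0,0}\bra{1,Y_i^j(t,x)}\big).
\]
The spectral measure of $\alpha H_i^j$ in the state $\ket{0,0}$ is supported on $\pm\|Y_i^j\|$. Since $P_D$ is even in each variable, on $m$ system registers we have
\begin{equation}\label{eq:even}
 \bra0P_D(\alpha H_1^j,\dots,\alpha H_m^j)\ket0=P_D[Y^j].
\end{equation}
The polynomial $\theta\mapsto P_D(\alpha\theta)$ is $2\pi$-periodic and has degree at most $qD$.

We now construct timed circuits $\cM_0,\dots,\cM_J$. The main register of $\cM_j$ consists of a system register and a read-only \emph{argument} $(i,t,y,\nu)$. Here $0\le i\le m$, the time $t$ is on the grid, $y$ is a grid shift modulo $2\pi$, and $\nu\in\{-1,0,1\}$. The symbol $\Phi_j(i,t,y,\nu;w)$ will be close to $\exp(\ii\nu H_i^j(t,x+y))$ at $w=1$. In Steps 1 and 2 we describe an ideal unitary circuit, which is allowed to use the exact exponentials of level $j-1$.

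\smallskip\noindent\emph{Step 1: the Hamiltonian.}
Choose one of the three terms of \eqref{eq:discrete} with probability $1/3$ each. For the third, also choose $r$ and $D$ independently. Depending on this choice, let $z$ be the vector
\begin{gather*}
 \tilde b_i(x+y),\qquad \E_\omega\,\tilde a_i(x+y+y_t),\qquad\text{or}\\
 \Lambda_0\one_{\{Tr^2\le t\}}A_iW_r\,\E_\omega\big[(1,\zeta)\,P_D[Y^{j-1}](t-Tr^2,x+y+y_{Tr^2})\big].
\end{gather*}
For $j=0$ the third vector is zero. By \eqref{eq:dyadic}, $3\E z=Y_i^j(t,x+y)$. We put $D:=1$ for the first two choices.

In each case we need a circuit with block $(12/\alpha)\ket{1,z}\bra{0,0}$. It first flips a fresh ancilla unless the system is in $\ket{0,0}$, and then flips the side qubit. For the first vector, make one call with shift $y$, and move the components belonging to $b_i$ to the index register, flagging all others. This gives $z/R$. For the second vector, do the same for $a_i$ with shift $y+y_t(\omega)$, between two layers of Hadamard gates on $\omega$.

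For the third vector, just flip an ancilla if $j=0$ or $Tr^2>t$. Otherwise proceed as follows, with separate ancillas for the three stages.
\begin{enumerate}[label=(\alph*)]
\item Prepare $\omega$ uniformly. Apply Lemma~\ref{lem:table} to $P_D(\alpha\,\cdot)$ and the operators $H_k^{j-1}(t-Tr^2,x+y+y_{Tr^2}(\omega))$, $1\le k\le m$, on $m$ ancillary system registers. By \eqref{eq:even}, the block multiplies $\ket\omega$ by the corresponding value of $2^{-m}P_D[Y^{j-1}]$.
\item Apply $F^\dagger$ to each of the $d$ parts of $\omega$. This maps the uniform state to the zero string. It maps the state with amplitudes proportional to $\zeta_k$ to the string with a single $1$ in part $k$. Convert these $d+1$ strings reversibly into the indices $0,\dots,d$, leaving zero in the register of $\omega$. On a state with amplitudes $2^{-Bd/2}\chi(\omega)$, the block of this stage produces the vector $\E[(1,\zeta)\chi]$. It takes $d\ell^C$ gates.
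\item Apply circuits with blocks $W_r/c_T$ and $A_i$. The factor $r$ is obtained exactly by comparing $Mr$ with a uniform register of $M$ values. A unitary dilation of $A_i$ takes $d^2\ell^C$ gates.
\end{enumerate}
This gives $z/(2^mc_T\Lambda_0)$. By the choice of $\alpha$, one more ancilla rotation reduces the factor to $12/\alpha$ in all three cases.

Finally, use a fair bit to select this circuit or its inverse. Let the \emph{slot label} $\beta$ collect the term, $r$, $D$ and this bit, and call the selected circuit $U_\beta$. Then
\begin{equation}\label{eq:slot}
 \E_\beta\bra0U_\beta\ket0=2H_i^j(t,x+y).
\end{equation}
In particular $\|H_i^j\|\le1/2$.

\smallskip\noindent\emph{Step 2: its exponential.}
We follow \cite{BCCKS}, and write $H=H_i^j(t,x+y)$. Let $K:=\lceil C_1J^2\rceil$, with $C_1$ chosen below. Let $\lambda=(k,\beta_1,\dots,\beta_K)$ have independent entries, where the $\beta_a$ are slot labels and $k\in\{0,\dots,K\}$ has probability $2^{-k-1}/k!$. These probabilities sum to less than one, and the remaining mass goes to a null value of $k$. The slots $1,\dots,k$ are called \emph{active}. For the null value no slot is active.

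Put $V_\lambda:=(\ii\nu)^kU_{\beta_k}\cdots U_{\beta_1}$, with separate ancillas for each slot and $V_\lambda=I$ for $k=0$. If $k$ is null, or if $\nu=0<k$, let $V_\lambda$ instead flip an ancilla. Let $\mathsf P$ prepare the square roots of the probabilities of $\lambda$, and set $V:=\mathsf P^\dagger(\bigoplus_\lambda V_\lambda)\mathsf P$. By \eqref{eq:slot} and independence,
\[
 X_0:=\bra0V\ket0=\frac12\sum_{k=0}^K\frac{(\ii\nu H)^k}{k!}=\frac12e^{\ii\nu H}+O(2^{-K}).
\]
Let $\mathsf R:=I-2\ket0\bra0$ act on the labels and all ancillas. Expanding both reflections gives
\begin{equation}\label{eq:oaa}
 -\bra0V\mathsf RV^\dagger\mathsf RV\ket0=3X_0-4X_0X_0^\dagger X_0=e^{\ii\nu H}+O(2^{-K}).
\end{equation}

\smallskip\noindent\emph{Step 3: timing.}
Replace each controlled exponential of level $j-1$ by three instructions. The first loads its argument and swaps its system register into the main register of $\cM_{j-1}$. The second runs $\cM_{j-1}$, and the third undoes the first. A control that is switched off is expressed by the value $0$ of the last entry of the argument. Inverses are obtained by changing the sign of that entry. Run the table for $P_D$, and its inverse, with delay $D$ by Lemma~\ref{lem:compose}(i). Each call, and each remaining stretch of gates, is an instruction of one tick.

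Each $V_\lambda$ and each $V_\lambda^\dagger$ is now a word in $\cM_{j-1}$ and $\ell^C$ other instructions. These instructions may read the argument, the label and the position in the word. The length of the word and its letters are computed from these data with $\ell^C$ gates. Lemma~\ref{lem:compose}(ii) gives a single timed circuit, with a read-only direction bit, whose symbols for the two directions are $\bigoplus_\lambda V_\lambda^+(w)$ and $\bigoplus_\lambda V_\lambda^-(w)$. Apply (ii) once more to the word on the left of \eqref{eq:oaa}, followed by the projection of all work registers onto zero. Then hide these registers by (iii). They include the main register of $\cM_{j-1}$. This defines $\cM_j$. For a fixed integer $k_0$, its symbol is
\begin{equation}\label{eq:symbol}
 \Phi_j(w)=-w^{k_0}\bra0V^+(w)\,\mathsf R\,V^-(w)\,\mathsf R\,V^+(w)\ket0,\qquad
 V^\pm(w):=\mathsf P^\dagger\Big(\bigoplus_\lambda V_\lambda^\pm(w)\Big)\mathsf P .
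\end{equation}

\begin{proposition}\label{prop:machine}
If $C_1$ is large enough, then for $0\le j\le J$, all arguments and all $x$,
\[
 \big\|\Phi_j(i,t,y,\nu;1)-\exp(\ii\nu H_i^j(t,x+y))\big\|\le\rho^2 .
\]
Moreover, $\cM_j$ has at most $(G+d)\ell^C$ qubits, cost at most $(G+d^2+n^{m-1})\ell^C$, and $O(J)$ controls per operation.
\end{proposition}

\begin{proof}
Let $\delta_j$ be the supremum of the left side, and let $\delta_{-1}=0$. Each $V_\lambda$ contains at most $CKn$ exponentials of level $j-1$. All factors are contractions, so \eqref{eq:oaa} gives $\delta_j\le C2^{-K}+CKn\,\delta_{j-1}$. Hence $\delta_j\le(CKn)^{J+1}2^{-K}$. Since $\log_2n\le J$, this is at most $\rho^2$ when $C_1$ is large.

Each level adds $(G+d)\ell^C$ qubits and two controls. The circuit $\cM_{j-1}$ appears once in the list of instructions for the first use of Lemma~\ref{lem:compose}(ii), and the result appears once in the list for the second use. Its cost is therefore inherited with coefficient one. A table with delay $D\le n$ costs at most $D^{m-1}\ell^C$. All other instructions and tests of a level cost at most $(G+d^2)\ell^C$ in total. Summing over the $J+1\le C\ell$ levels proves the claim.
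\end{proof}

\subsection{Growth of the symbol}

The degree of $\Phi_J$ can exceed $n^J$. Nevertheless, it remains bounded on a disc whose radius does not depend on the depth of the recursion.

\begin{proposition}\label{prop:growth}
There are $c_1,C>0$ such that $\eta:=c_1\varphi(n)/n$ satisfies $\eta\le1$ and
\[
 \|\Phi_j(i,t,y,\nu;w)\|\le1+C\eta\qquad(|w|=e^\eta)
\]
for all $j\le J$, all arguments and all $x$. The same bound holds for the average $\E_\beta\bra0U_\beta(w)\ket0$ of the symbols of a single timed slot.
\end{proposition}

\begin{proof}
The symbols are contractions on the unit circle, so it suffices to estimate
\[
 \Delta_j(t):=\sup\big\|\Phi_j(i,t,y,\nu;e^\eta w)-\Phi_j(i,t,y,\nu;w)\big\|,
\]
where the supremum is over $|w|=1$ and over $i,y,\nu,x$. Put $\Delta_{-1}=0$. We prove by induction that
\begin{equation}\label{eq:claim}
 \Delta_j(t)\le\kappa\,\eta\,e_\kappa(t).
\end{equation}
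We will choose $\kappa$ first and $c_1$ afterwards. The constants $C_2,C_3,C_4$ below depend on neither.

If $X_1,\dots,X_L$ are contractions and $X_1',\dots,X_L'$ are arbitrary operators of the same shapes, then
\begin{equation}\label{eq:prod}
 \Big\|\prod_aX_a'-\prod_aX_a\Big\|\le\exp\Big(\sum_a\|X_a'-X_a\|\Big)-1 .
\end{equation}
For a string of signs $\epsilon_1\cdots\epsilon_p$, put
\[
 [\epsilon_1\cdots\epsilon_p]:=\E_\lambda\bra0V_\lambda^{\epsilon_1}(w)\cdots V_\lambda^{\epsilon_p}(w)\ket0 .
\]
Expand the reflections in \eqref{eq:symbol}. Adjacent factors $\mathsf P\mathsf P^\dagger$ cancel, and we obtain
\begin{equation}\label{eq:four}
 w^{-k_0}\Phi_j(w)=-[{+}{-}{+}]+2[{+}]\,[{-}{+}]+2[{+}{-}]\,[{+}]-4[{+}]\,[{-}]\,[{+}].
\end{equation}
Thus $\Phi_j$ is a combination of expectations over three independent copies of $\lambda$, with coefficients whose moduli sum to $9$. In particular, the labels keep their original distribution in spite of the amplification.

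Each integrand is a product of constant contractions, factors $w$, and recursive factors. A recursive factor of a slot with time variable $r$ is a direct sum of operators $\Phi_{j-1}(\cdot,t-Tr^2,\cdot,\cdot;w)$, tensored with an identity. Indeed, the argument register of $\cM_{j-1}$ is zero before loading and after unloading. An active slot of degree $D$ occurs at most three times. It contributes at most $CD$ factors $w$ and at most $CD$ recursive factors. There are at most $C$ further factors $w$.

Replace $w$ by $e^\eta w$, and note that $e^\eta-1\le2\eta$. The sum in \eqref{eq:prod} is then at most $C_2\eta+\sum_\beta\xi_\beta$, where $\beta$ runs through the active slots of the three labels and
\[
 \xi_\beta:=C_2D\big(\eta+\one_{\{Tr^2\le t\}}\Delta_{j-1}(t-Tr^2)\big).
\]
For the two kinds of data slots, the second summand is omitted.

Assume \eqref{eq:claim} for $j-1$. Since $\varphi(D)/D$ is nonincreasing and $D\le n$, we have $\eta D\le c_1\varphi(D)$. If $c_1$ is small in terms of $\kappa$, it follows that
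\[
 \xi_\beta\le C_2(1+\kappa e^{\kappa^2})\,c_1\varphi(D)\le\varphi(D)/4 .
\]
Now use $e^\xi-1\le\xi e^\xi$, the independence of $r$ and $D$, the moment bound in \eqref{eq:dyadic}, and \eqref{eq:weight}. They give
\begin{equation}\label{eq:mu}
 \mu:=\E e^{\xi_\beta}-1\le\E\big[\xi_\beta e^{\varphi(D)/4}\big]
 \le C_3\eta\big(1+\kappa\,\cI e_\kappa(t)\big)\le2C_3\,\eta\,e_\kappa(t).
\end{equation}
Since $\eta\le c_1\varphi(1)$, a further decrease of $c_1$ ensures that $\eta$, $C_2\eta$ and $\mu$ are at most one. For one label, the slots are independent of each other and of $k$. Therefore
\[
 \E_\lambda\exp\Big(\sum_{\beta\text{ active}}\xi_\beta\Big)
 \le1+\sum_{k\ge1}\frac{(1+\mu)^k-1}{2^{k+1}k!}
 \le1+\mu\sum_{k\ge1}\frac{k\,2^{k-1}}{2^{k+1}k!}\le1+\mu .
\]
By \eqref{eq:prod}, \eqref{eq:four} and \eqref{eq:mu},
\[
 \Delta_j(t)\le9\big(e^{C_2\eta}(1+\mu)^3-1\big)\le9(2C_2\eta+21\mu)\le C_4\,\eta\,e_\kappa(t).
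\]
The choice $\kappa:=C_4$ closes the induction. For a single slot, \eqref{eq:prod} bounds the corresponding difference by $\mu$. Since $e_\kappa\le e^{\kappa^2}$, both assertions follow.
\end{proof}

\subsection{Error bound for the network}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $Y_0^J=(u^J,0,\dots,0)$. Form the following timed circuit. Prepare one slot label, run the timed slot of level $J$ with $(i,t,y)=(0,T,0)$, undo the preparation, flip the side qubit, and project and hide the work registers. Let $S$ be its symbol. The slot contains at most $Cn$ recursive factors. By \eqref{eq:slot} and Proposition~\ref{prop:machine},
\[
 \big|\bra0S(1)\ket0-2u^J(T,x)/\alpha\big|\le Cn\rho^2\le C\rho .
\]
By Proposition~\ref{prop:growth}, $\|S(w)\|\le C$ for $|w|=e^\eta$.

Let $N$ be the smallest power of two with $c_1N\ge(1+2/\gamma)n$. Then $N\le Cn$. Since $\eta\ge c_1\varphi(1)/n$ and $e^{-2\varphi(n)/\gamma}\le n^{-2}$, we have
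\begin{equation}\label{eq:tail}
 \eta^{-1}e^{-\eta N}\le Cn\,e^{-(1+2/\gamma)\varphi(n)}\le C\rho .
\end{equation}
Lemma~\ref{lem:unroll} and Proposition~\ref{prop:picard} now give \eqref{eq:main} with $c_*=\alpha/\sqrt2$. The number of calls is at most $4N$, and each call has size at most $(G+d)\ell^C$. The bounds on size and qubits follow from Proposition~\ref{prop:machine}. Both $x$ and the data enter only through the stage $\mathcal O$, apart from the choice of $M$ and of the register sizes.
\end{proof}

To verify Remark~\ref{rem:cost}, note that a diagonal $A_i$ is the block of $d+1$ controlled rotations. If $f$ is a sum of functions of one variable, fixing the other variables shows that each summand satisfies the assumed bound on $E_n$. Decompose the summands separately in \eqref{eq:dyadic}, and add the number of the summand to the slot label. Every table then depends on one variable.

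\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Multiply $f$ by a smooth cutoff that is even in each variable, equals one on $[-R,R]^m$, and is supported in $(-2R,2R)^m$. In the Gevrey case, take a cutoff of order $\sigma$, which exists because $\sigma>1$. Extend the product with period $4R$. For a sum of functions of one variable, treat each summand separately. The function $u$ solves the modified equation, so it is its unique solution.

In the H\"older case, Jackson's inequality \cite{Lor} gives $E_n\le Cn^{-s}$ for the new nonlinearity. In the Gevrey case, repeated integration by parts bounds its Fourier coefficients by $C\exp(-c\|k\|^{1/\sigma})$. Hence $E_n\le Cn^{-1}\exp(-c'n^{1/\sigma})$ for some $c'>0$. Both bounds are constant multiples of admissible rates. The smallest power of two $n$ with $\rho(n)\le c\e$ satisfies $n\le Cn_\e$ and $\log(1/\rho(n))\le C\log(2/\e)$. Theorem~\ref{thm:main} yields (i). We may use it with scale $2R$, since an ancilla rotation increases the scale of an encoding.

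For (ii), Lemma~\ref{lem:enc} first represents the components of $\nabla g$. It then shows that $v$ is $(2Gd)^C$-Lipschitz and provides an encoding with scale $2R$, error $c\e$ and size at most $(2Gd\log(2/\e))^C$. Now apply \eqref{eq:size}.
\end{proof}

\section{Proof of Theorem~\ref{thm:eval}}\label{sec:eval}

We take powers of the timed circuit before converting it into a QNN. The cost of the conversion is then added to the cost of phase estimation instead of multiplying it.

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
After the cutoff above, we are in the setting of Theorem~\ref{thm:main}. Let $n$ be the smallest power of two with $\rho:=\rho(n)\le c\e$. Since $\rho(n)\le n^{-1-\gamma}$, we have $n\le C\e^{-1/(1+\gamma)}$. For small $c$, Proposition~\ref{prop:picard} gives $|u^J(T,x)-u(T,x)|\le\e/2$. The vector $\ket+:=(\ket{0,0}+\ket{1,0})/\sqrt2$ is an eigenvector of $H_0^J(T,x)$ with eigenvalue $\theta:=u^J(T,x)/\alpha\in[-\frac12,\frac12]$.

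Let $L$ be the smallest power of two with $L\ge4\alpha/\e$, and let $k\in\{1,2,4,\dots,L\}$. Form the timed circuit that prepares $\ket+$ and the argument $(0,T,0,1)$, runs $\cM_J$ exactly $k$ times, and undoes the preparation. By Propositions~\ref{prop:machine} and~\ref{prop:growth}, its symbol satisfies
\[
 |\bra0S(1)\ket0-e^{\ii k\theta}|\le k\rho^2\le1/100,\qquad \|S(w)\|\le e^{Ck\eta}\quad(|w|=e^\eta),
\]
provided that $c$ is small. By Lemma~\ref{lem:unroll} and the computation in \eqref{eq:tail}, a QNN with at most $C(k+n)$ calls has output within $1/20$ of $e^{\ii k\theta}/\sqrt2$.

Estimate the real and imaginary parts of this output by $O(1+\log(L/k))$ Hadamard tests. By Hoeffding's inequality, this determines $k\theta$ modulo $2\pi$ with error less than $\pi/3$, except with probability $k/(6L)$. All these estimates are correct with probability at least $2/3$.

Combine them as in robust phase estimation \cite{KLY}. Suppose that $\theta$ is known with error less than $\pi/(3k)$. The estimate for $2k\theta$ gives candidates for $\theta$ spaced $\pi/k$ apart, and the candidate nearest to the previous estimate has error less than $\pi/(6k)$. Starting from $k=1$, we obtain $\alpha\theta$ within $\alpha\pi/(3L)\le\e/2$. The total number of calls is at most
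\[
 C\sum_{k=1,2,4,\dots,L}(k+n)\big(1+\log(L/k)\big)\le C\big(L+n\log^2(2L)\big)\le C/\e .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We reduce all three statements to spatially constant solutions of \eqref{eq:hard}. For the classical bounds, these appear as limits of solutions with rapidly oscillating random data.

\subsection{The flow of the reaction term}

The solution of \eqref{eq:hard} with constant datum $a$ has at time $T$ the value
\[
 \chi(a)=\begin{cases}a,&a\le0,\\ a\big(1+(s-1)Ta^{s-1}\big)^{-1/(s-1)},&a>0.\end{cases}
\]
Put $\Psi(\vartheta):=\chi(\frac14\sin\vartheta)$.

\begin{lemma}\label{lem:flow}
There is $c>0$ such that $E_n(\Psi)\ge cn^{-s}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
We may replace $\Psi$ by $\Psi_0:=\Psi-\frac14\sin$. For small $a>0$, the difference $\chi(a)-a$ is $a^s$ times an analytic function of $a^{s-1}$ whose value at zero is $-T$. Hence $\Psi_0\in C^s$. Moreover, $\Psi_0$ vanishes on $[-\pi,0]$, and $|\Psi_0(\tau)|\ge c\tau^s$ for small $\tau>0$.

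Fix an integer $k>s$, and let $p_n$ be a best approximation of $\Psi_0$ of degree $n$. Jackson's inequality, together with Bernstein's inequality for the dyadic differences of best approximations, gives $\|p_n^{(k)}\|_\infty\le Cn^{k-s}$. Take the $k$-th difference at the points $\tau,0,-\tau,\dots,-(k-1)\tau$. For small $\tau$ we obtain
\[
 c\tau^s\le2^kE_n(\Psi_0)+C\tau^kn^{k-s}.
\]
Choose $\tau=c'/n$ with $c'$ small enough.
\end{proof}

\subsection{Quantum and classical bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Give the constant $g=\sin\vartheta$ by the rotation matrix with angle $\pi/2-\vartheta$. The entries of its encoding are trigonometric polynomials of degree at most one in $\vartheta$. The real part of the rescaled output is therefore a trigonometric polynomial of degree at most $N$, and it is within $\e$ of $\chi(\sin\vartheta)$. The proof of Lemma~\ref{lem:flow} applies to this function without change, since it does not use the value of the factor $1/4$. Hence $\e\ge c\max(N,1)^{-s}$, which proves (i).

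(ii) Fix a smooth $\psi:\R\to[0,1]$ supported in $(0,1)$ with integral $1/2$. For an integer $L\ge N$, define on $[0,2\pi]$
\[
 g(x)=\sum_{k=0}^{L-1}\xi_k\,\psi\Big(\frac{Lx}{2\pi}-k\Big),
\]
where the $\xi_k$ are independent signs with mean $\frac12\sin\vartheta$. For each $t>0$, as $L\to\infty$, the mean of $e^{t\Delta}g(x)$ tends to $\frac14\sin\vartheta$ and its variance is $O(1/L)$, uniformly in $x$ and $\vartheta$. The solution stays in $[-1,1]$, where the reaction term is Lipschitz. Duhamel's formula, Gronwall's inequality and dominated convergence give
\begin{equation}\label{eq:hom}
 \sup_\vartheta\E|u(T,0)-\Psi(\vartheta)|\longrightarrow0\qquad(L\to\infty).
\end{equation}
Let $p(\vartheta)$ be the expected result of the algorithm for this random datum. For large $L$ we have $\|p-\Psi\|_\infty\le2\e$.

An evaluation of $g$ reveals at most one new sign, and we may assume that exactly $N$ signs are revealed. In the order of their appearance, they are independent with the original law. Thus
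\[
 p(\vartheta)=\sum_{\xi\in\{\pm1\}^N}c_\xi\prod_{k=1}^N\Big(\frac12+\frac{\xi_k}4\sin\vartheta\Big),\qquad|c_\xi|\le c_* .
\]
For $|\tau|\le1$, the two numbers $\frac12\pm\frac14\sin(\vartheta+\ii\tau)$ have real parts at least $1/10$ and imaginary parts $O(|\tau|)$. Their moduli therefore sum to at most $1+C\tau^2$, with $C\ge1$. Shifting the contour gives $|\widehat p(k)|\le c_*\exp(CN\tau^2-|k|\tau)$ for $0\le\tau\le1$. For $0<|k|\le N$, take $\tau=|k|/(2CN)$. For $|k|>N$ the coefficients vanish. Consequently, assuming as we may that $N\ge1$,
\[
 E_n(\Psi)\le2\e+2c_*N\exp\Big(-\frac{n^2}{4CN}\Big).
\]
By Lemma~\ref{lem:flow} there is $n\ge c\e^{-1/s}$ with $E_n(\Psi)\ge3\e$. It follows that $n^2\le4CN\log(2c_*N/\e)$. This proves (ii) if $N\le\e^{-2}$, and otherwise (ii) is immediate.

(iii) The constants $g=0$ and $g=-3\e$ are stationary solutions, and they have encodings that differ by $O(\e)$ in operator norm. After $N$ calls, the two states of a quantum algorithm differ by $O(N\e)$, as in the hybrid argument of \cite{BBBV}. Distinguishing them with probability $2/3$ therefore requires $N\ge c/\e$.

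For the classical bound, use the random data from (ii), with signs of mean $0$ or $-8\e$. By \eqref{eq:hom}, $u(T,0)$ tends in probability to $0$ or to $-4\e$, respectively. For large $L$, an algorithm with error $\e$ thus distinguishes the two laws with probability at least $3/5$. The relative entropy of $N$ revealed signs is $O(N\e^2)$, and Pinsker's inequality gives $N\ge c/\e^2$.
\end{proof}

\end{document}
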